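# Exact Limits on the Safety Gain from V2V Adoption in Road Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vehicle-to-vehicle (V2V) warnings change how people drive, and how people drive determines the accidents they are warned about. Earlier work analyzes this feedback on one road with restricted signals. We determine the largest safety gain over all road networks and all signaling policies. Travel times are independent of flow, a fraction $y$ of each driver type is equipped, and each road's accident probability is weighted by its reckless traffic before V2V. When accident probability is proportional to reckless traffic, the supremum of the relative reduction is exactly $1/(4(1-y))$ for $0<y\le 1/3$ and $2y/(1+y)^2$ for $y\ge 1/3$. In particular, it never exceeds one half. We also find the exact limits for polynomial accident functions with nonnegative coefficients, with and without background risk, and for imperfect detection in the proportional case. The bounds allow heterogeneous drivers and private, history-dependent messages. They are approached by a memoryless public broadcast to identical drivers.

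## 1. Introduction

Vehicle-to-vehicle (V2V) communication lets equipped cars warn one another of accidents. Its effect on safety depends on how drivers respond. A driver who expects to be warned may take less care, and so may an unequipped driver who finds that accidents have become rare. Such risk compensation is familiar from other safety technologies (Peltzman, 1975). It raises a basic question: how much safer can warnings make a road system once drivers have adapted to them?

For travel time, questions of this kind have sharp answers. The price of anarchy measures the largest improvement that central control can make over a Wardrop equilibrium (Wardrop, 1952). It is known exactly over all networks, and equals $4/3$ for affine latencies (Roughgarden and Tardos, 2002; Roughgarden, 2003; Correa et al., 2004). Stackelberg routing asks what can be achieved when only part of the traffic is controlled (Bonifaci et al., 2010).

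Information design replaces control with messages (Kamenica and Gentzkow, 2011). In routing games, it has been studied with partial participation (Zhu and Savla, 2022), public signals (Griesbach et al., 2022), and general recommendations (Koessler et al., 2025). Ferguson et al. (2022) bound the benefit of public signals on parallel networks in terms of the prior and the size of the network. In these works, the distribution of the state is given. Iyer et al. (2023) let the receivers' actions drive the state and compute optimal policies for a stream of individual receivers.

The closest work is the V2V model of Gould and Brown (2022, 2023), in which reckless driving determines the accident probability on a single road. Liu et al. (2026) correct its consistency equation. They show that higher adoption can raise the accident probability, and that optimizing the probability of displaying a warning prevents this. They leave noisy signals and networks open. These results do not say how large the benefit of V2V could be with better signals or on richer networks.

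In this paper, we answer that question for a network version of the corrected model. We assume flow-independent travel times and a common adoption level $y$ across driver types. The *safety gain* is the relative reduction in accident probability, with roads weighted by their reckless traffic before V2V. Our contributions are the following.

- For accident functions that grow at least linearly and at most with power $k$, we find the supremum of the safety gain at every adoption level. For $k=1$, it rises from $1/4$ at vanishing adoption to $1/2$ at full adoption. For integer $k$, the best improvement factor rises from the price of anarchy of degree $k$ to twice the price of anarchy of degree $k-1$.
- We find the corresponding supremum when background risk and concave accident functions are allowed. For proportional accident functions, we also find it at every detection level.
- We show that every equilibrium satisfies two inequalities. Conversely, loads that satisfy them strictly can be approximately realized on some network by a public broadcast, after a common rescaling of the accident functions.

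Our upper bounds adapt the variational method of Correa et al. (2004). Obtaining extremal games from a dual program is an idea from the price-of-anarchy literature (Nadav and Roughgarden, 2010; Paccagnan et al., 2020). To our knowledge, the two inequalities for endogenous accidents, their realization by a broadcast, and the resulting limits are new.

Section 2 defines the model and Section 3 states the theorems. Section 4 contains the proofs. Section 5 examines the assumptions, and Section 6 concludes.

## 2. Model

### 2.1 Model Setup

A road network is a finite directed graph with road set $E$. Drivers form a continuum of total mass $M$, divided into finitely many types $i$ with masses $m_i>0$. A *plan* $a$ consists of a route and a choice between careful and reckless driving on each road of that route. Let $R(a)$ be the set of roads driven recklessly.

The state $\omega\in\{0,1\}^E$ records which roads have an accident. A driver of type $i$ incurs the cost
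$$
J_i(a,\omega)=c_i(a)+\sum_{e\in R(a)}\omega_e .
$$
Here $c_i(a)$ is the cost of travel time and care, in units of the driver's own loss from meeting an accident recklessly. Replacing $\omega$ by a vector of probabilities gives the expected cost. Our upper bounds allow arbitrary finite plan sets and arbitrary real numbers $c_i(a)$.

We say that drivers are *identical* if types differ only in origin and destination, every path is allowed, and $c_i(a)$ is a sum of nonnegative road travel times plus $\theta=1/(1+r)$ for each road driven carefully, where $r>1$. On one road with zero travel time, $(1+r)J_i-\omega$ equals $1-\omega$ for careful driving and $r\omega$ for reckless driving. These are the costs of Liu et al. (2026).

Each road has a continuous, nondecreasing *accident function* $p_e:[0,M]\to[0,1]$ of its reckless mass. A road is *accident-prone* if $p_e$ is not identically zero. For real $k\ge1$, we consider two classes.

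- $\mathcal P_k$ contains the accident functions for which $p(d)/d^k$ is nonincreasing on $d>0$. It includes all concave accident functions and the polynomials of degree at most $k$ with nonnegative coefficients.
- $\mathcal P_k^0\subset\mathcal P_k$ contains those for which $p(d)/d$ is also nondecreasing. This forces $p(0)=0$. It includes the polynomials above that have no constant term.

The class $\mathcal P_1^0$ consists of the *proportional* functions.

### 2.2 Equilibrium Definition

A *profile* $x$ assigns a mass $x_{ia}$ of type $i$ to each plan $a$. Its *load* on road $e$ is $\sum_{i,a:\,e\in R(a)}x_{ia}$.

A *baseline* is an equilibrium without V2V. It is a profile $x^0$ of the whole population, with loads $d^0_e$ and probabilities $P^0_e=p_e(d^0_e)$, in which each type uses only plans minimizing $J_i(\cdot,P^0)$.

Now equip a fraction $y$ of each type. Non-V2V drivers follow a deterministic profile $x^{\mathrm n}$ with loads $u_e$. V2V drivers follow a random profile $X^{\mathrm v}$ with loads $V_e$, jointly distributed with $\omega$. Write $P=\mathbb E[\omega]$ and $v=\mathbb E[V]$. These objects form an *equilibrium at adoption level $y$ and detection level $q$* if, for all roads $e$, types $i$, and plans $a'$,
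$$
P_e=\mathbb E\,[p_e(u_e+V_e)], \tag{E1}
$$
$$
x^{\mathrm n}_{ia'}>0\implies a'\text{ minimizes }J_i(\cdot,P), \tag{E2}
$$
$$
\mathbb E\sum_a X^{\mathrm v}_{ia}J_i(a,\omega)\le y\,m_i\,J_i(a',P), \tag{E3}
$$
$$
\mathbb E[\omega_eV_e]\ge(1-q)P_e v_e. \tag{E4}
$$

Condition (E1) is the consistency equation of Liu et al. (2026), imposed on every road. It holds in any stationary process in which, given the past, the next accident probability on $e$ is $p_e$ of the current load.

Condition (E3) says only that V2V drivers would not gain by ignoring the system. Bayesian drivers satisfy it under any policy, whether messages are public or private, noisy or exact, memoryless or history-dependent.

Condition (E4) holds whenever the system's information never lowers the conditional accident probability on $e$ below $(1-q)P_e$. In the model of Liu et al. (2026), with detection probability $q$ and display probability $\beta$, the lowest posterior is $P(1-\beta q)/(1-P\beta q)\ge(1-q)P$. Their equilibria therefore satisfy all four conditions. For $q=1$, condition (E4) imposes no restriction.

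### 2.3 Notation

Fix a baseline with $H^0:=\sum_e d_e^0P_e^0>0$. The *safety gain* of an equilibrium is
$$
g=1-\frac{\sum_e d^0_eP_e}{\sum_e d^0_eP^0_e}.
$$
On one road, $g=1-P/P^0$. If all accident-prone roads have the same baseline load, $g$ is the relative reduction in the expected number of accidents. Section 5 shows that some weighting is necessary in general.

We call an upper bound on $g$ *sharp* if, for every $r>1$, gains arbitrarily close to it occur in instances with the following properties:

- drivers are identical, and the accident functions belong to the stated class;
- $d_e^0=1$ on every accident-prone road;
- the signal is public and is a randomized function of the current state;
- every driver plays a strict best response to her belief.

## 3. Main Results

We first treat accident functions that grow at least linearly. We then allow background risk, and finally imperfect detection.

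### 3.1 The Limit at Each Adoption Level

Let $b_0=0$ and $b_k=\max_{0\le s\le1}s(1-s^k)=k(k+1)^{-1-1/k}$ for $k>0$. For integer $k$, the number $\alpha_k=1/(1-b_k)$ is the price of anarchy for polynomial latencies of degree $k$ (Roughgarden, 2003).

Fix $k\ge1$. The function $s\mapsto1/(1-s^k)$ is strictly convex on $[0,1)$. Its tangent at $t$ is $s\mapsto\sigma(t)+\lambda(t)s$, where
$$
\sigma(t)=\frac{1-(k+1)t^k}{(1-t^k)^2},\qquad \lambda(t)=\frac{kt^{k-1}}{(1-t^k)^2}.
$$
The intercept $\sigma$ decreases from $1$ at $t=0$ to $0$ at $t_1=(k+1)^{-1/k}$. Let $t_2\in[0,t_1)$ solve $\sigma(t_2)=1/(1+b_{k-1})$, and put $y_j=(1-t_j)/(1+t_j)$ for $j=1,2$.

**Theorem 1.** *Let $k\ge1$, $0<y\le1$, and $q=1$. If all accident functions belong to $\mathcal P_k^0$, then every equilibrium satisfies $g\le G_k(y)$, where*
$$
G_k(y)=\begin{cases}
\dfrac{b_k}{1-y}, & y\le y_1,\\[8pt]
\dfrac{1}{1+y}\left[1-\left(\dfrac{1-y}{1+y}\right)^{k}\right], & y_1\le y\le y_2,\\[10pt]
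\dfrac{1}{(1+y)\sigma(t_2)+(1-y)\lambda(t_2)}, & y\ge y_2 .
\end{cases}
$$
*The bound is sharp for every $k$ and $y$. In particular,*
$$
G_1(y)=\begin{cases}\dfrac1{4(1-y)},& y\le 1/3,\\[8pt] \dfrac{2y}{(1+y)^2},& y\ge1/3,\end{cases}
\qquad
1-G_k(0^+)=\frac1{\alpha_k},\qquad 1-G_k(1)=\frac1{2\alpha_{k-1}}.
$$

With proportional accident functions, at least half of the weighted accident probability remains, even with full adoption and perfect sensors.

At the other end, the limit does not tend to zero with $y$. In the extremal networks, which depend on $y$, a few V2V drivers take long routes and add risk to roads on the baseline routes of many others. Those drivers then move to routes that are collectively safer, much as they would if the extra link in Braess's paradox were closed.

### 3.2 Background Risk

The larger class $\mathcal P_k$ allows accidents that no driver causes. It contains the function $0.05+0.2\sqrt d$ used by Liu et al. (2026).

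**Theorem 2.** *Let $k\ge1$, $0<y\le1$, and $q=1$. If all accident functions belong to $\mathcal P_k$, then every equilibrium satisfies*
$$
g\le \overline G_k(y):=\begin{cases} b_k/(1-y), & y\le1-t_1,\\ 1-(1-y)^k, & y\ge1-t_1.\end{cases}
$$
*The bound is sharp. It remains valid without (E3), that is, when the operator dictates the plans of the V2V drivers.*

The two limits agree for $y\le y_1$. In this range, the supremum over networks is the same for a public broadcast as for direct control of the equipped vehicles. Table 1 lists some values.

**Table 1.** Supremum of the safety gain, in percent.

| Class | $y\to0$ | $y=0.25$ | $y=0.5$ | $y=0.75$ | $y=1$ |
|---|---|---|---|---|---|
| $\mathcal P_1^0$ | 25.0 | 33.3 | 44.4 | 49.0 | 50.0 |
| $\mathcal P_2^0$ | 38.5 | 51.3 | 59.4 | 60.9 | 62.5 |
| $\mathcal P_1$ | 25.0 | 33.3 | 50.0 | 75.0 | 100 |
| $\mathcal P_2$ | 38.5 | 51.3 | 75.0 | 93.8 | 100 |

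### 3.3 Imperfect Detection

**Theorem 3.** *Let $0<y\le1$ and $0<q<1$. If all accident functions are proportional, then every equilibrium satisfies $g\le1/(2+\Lambda)$, where $\Lambda$ is the infimum of $\xi_1+\xi_2$ over all $\xi_1,\xi_2>0$ with*
$$
\frac{(1-y)^2}{\xi_1}+\frac{(1-q)y^2}{\xi_2}\le q(\xi_2+2y). \tag{1}
$$
*The bound is sharp. It equals $\sqrt q/(1+\sqrt q)$ at $y=1$ and tends to half of that value as $y\to0$ with $q$ fixed.*

The theorem applies to each pair $(y,q)$, so it also covers a detection level $q(y)$ that varies with adoption.

## 4. Proofs

The argument has three parts.

- First, we derive two inequalities satisfied by every equilibrium.
- Second, we construct a network and a broadcast for any prescribed loads that satisfy them strictly.
- Finally, we maximize the safety gain subject to the two inequalities, which proves the theorems.

### 4.1 Equilibrium Inequalities

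Define
$$
\Delta=\sum_e(P^0_e-P_e)d^0_e,\qquad U=\sum_e(P^0_e-P_e)u_e,\qquad W=\sum_e\bigl(P^0_e-(1-q)P_e\bigr)v_e. \tag{2}
$$
Thus $g=\Delta/H^0$.

**Proposition 4.** *Every equilibrium satisfies*
$$
U\ge(1-y)\Delta\qquad\text{and}\qquad W\ge y\Delta .
$$
*The first inequality does not use (E3) or (E4).*

*Proof.* Write $C(x)=\sum_{i,a}x_{ia}c_i(a)$ and $C^0=C(x^0)$. Baseline plans minimize cost at $P^0$. Since the two groups contain fractions $1-y$ and $y$ of each type,
$$
C(x^{\mathrm n})+P^0\cdot u\ge(1-y)(C^0+P^0\cdot d^0),
$$
$$
\mathbb E\,C(X^{\mathrm v})+P^0\cdot v\ge y\,(C^0+P^0\cdot d^0).
$$
Next, use (E2) and (E3) to compare each group with a fixed plan $a'$. Average over $a'$ with weights $x^0_{ia'}/m_i$ and sum over types. This gives
$$
C(x^{\mathrm n})+P\cdot u\le(1-y)(C^0+P\cdot d^0),
$$
$$
\mathbb E\,C(X^{\mathrm v})+\mathbb E[\omega\cdot V]\le y\,(C^0+P\cdot d^0).
$$
Subtracting the corresponding inequalities yields $U\ge(1-y)\Delta$ and $P^0\cdot v-\mathbb E[\omega\cdot V]\ge y\Delta$. By (E4), the latter implies $W\ge y\Delta$. ∎

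### 4.2 Realization by a Public Broadcast

A *pattern* is a finite list of road classes $(p_j,d^0_j,u_j,v_j)$ with nonnegative loads. Each $p_j:[0,\infty)\to[0,\infty)$ is continuous, nondecreasing, and positive on $(0,\infty)$. We require that some $v_j$ is positive, and that all $u_j$ vanish if $y=1$. Put $P^0_j=p_j(d^0_j)$ and $P_j=p_j(u_j+v_j)$. Define $H^0,\Delta,U,W$ as before, summing over classes.

**Proposition 5.** *Let $y,q\in(0,1]$ and $r>1$. Suppose a pattern satisfies $W>y\Delta$ and, if $y<1$, also $U>(1-y)\Delta$. For every $\delta>0$, there are $\varepsilon>0$, a network with identical drivers, a baseline, and an equilibrium at $(y,q)$ with the following properties.*

1. *The accident-prone roads form classes of equal size, and class $j$ has accident function $\varepsilon p_j$.*
2. *On each road $e$ of class $j$, the numbers $d^0_e,u_e,v_e,P^0_e/\varepsilon,P_e/\varepsilon$ are within $\delta$ of $d^0_j,u_j,v_j,P_j^0,P_j$. If $d^0_j=1$, then $d^0_e=1$.*
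3. *The signal is public and is a randomized function of the current state. Every driver plays a strict best response.*

We need a graph in which prescribed routes share roads without creating shortcuts. Fix a finite set of road *kinds* and finitely many *templates*. A template is a finite sequence of *slots*, each labeled with a kind. Different templates have different slots.

**Lemma 6.** *For every integer $K\ge1$, there is a network with a finite set $\Gamma$ of origin–destination pairs, $|\Gamma|$ marked roads of each kind, and further roads called connectors, such that:*

1. *Each pair has one path for each template. This path alternates between connectors and marked roads of the listed kinds. Each connector lies on exactly one template path.*
2. *For each marked road and each slot of its kind, exactly one pair uses that road in that slot.*
3. *Every other path from a pair's origin to its destination has more than $K$ connectors.*

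*Proof.* We use the standard argument that free groups are residually finite. Let $\Omega$ be the set of reduced words of length at most $2K$ in the slots and their formal inverses. Right multiplication by a slot $\tau$ is a partial injection of $\Omega$ into itself. Extend it to a permutation $\gamma_\tau$, and let $\Gamma$ be the group generated by these permutations, composed from left to right. A nonempty reduced word of length at most $2K$, evaluated in $\Gamma$, moves the empty word. It is therefore not the identity.

For each kind $\kappa$ and each $z\in\Gamma$, create a marked road $(\kappa,z)$ with its own two endpoints. For each $z\in\Gamma$, create an origin and a destination. In a slot $\tau$ of kind $\kappa$, pair $z$ uses the road $(\kappa,z\gamma_\tau)$. Distinct slots give it distinct roads. For each template, join the origin, the successive marked roads, and the destination by new connectors, which we say are *owned* by $z$. Properties 1 and 2 follow.

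Consider a path between the endpoints of pair $z$ with $\ell$ marked roads and $\ell+1\le K$ connectors. It reaches its $i$-th marked road by a connector entering some slot $\tau_i$, and continues by a connector leaving some slot $\tau_i'$. At this road, the owner is multiplied on the right by $\gamma_{\tau_i}\gamma_{\tau_i'}^{-1}$. The first and last connectors are owned by $z$, so
$$
\gamma_{\tau_1}\gamma_{\tau_1'}^{-1}\cdots\gamma_{\tau_\ell}\gamma_{\tau_\ell'}^{-1}=1.
$$
Delete the factors with $\tau_i=\tau_i'$. The slot $\tau_{i+1}$ always follows $\tau_i'$ in its template. Hence, if $i<i'$ are consecutive surviving indices, $\tau_{i'}$ lies $i'-i$ positions after $\tau_i'$ and differs from it. The remaining word is thus reduced and has length at most $2K$, so it is empty. The path never changes slot at a marked road, and is a template path of $z$. ∎

We now divide the marked roads into zones and let the broadcast name one zone as suspect.

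*Proof of Proposition 5.*

**Rounding.** Choose large integers $n,N\ge2$ and a number $q'\in(0,q)$ close to $q$. Set
$$
n^A_j=\lceil nd^0_j\rceil,\qquad n^B_j=\lceil nu_j/(1-y)\rceil,\qquad n^C_j=\lceil nv_j/y\rceil,
$$
with $n_j^B=0$ if $y=1$. Replace $d^0_j,u_j,v_j$ by $n^A_j/n$, $(1-y)n^B_j/n$, and $yn^C_j/n$. Redefine
$$
P^0_j=p_j(d_j^0),\qquad P_j=\Bigl(1-\frac1N\Bigr)p_j(u_j+v_j)+\frac1Np_j(u_j),
$$
and recompute (2) with $q'$ in place of $q$. By continuity, all changes can be made arbitrarily small, and we can ensure that
$$
\Bigl(1-\frac1N\Bigr)W>y\Delta,\qquad U>(1-y)\Delta\ \text{ if }y<1. \tag{3}
$$
Put $Z=\sum_jn^C_jP_j$, which is positive.

**The network.** The kinds are the pairs $(j,h)$, where $h\in\{1,\dots,N\}$ is a zone. The templates are as follows.

- $A$ has $n^A_j$ slots of every kind $(j,h)$.
- $B$ has $n^B_j$ slots of every kind $(j,h)$. If $y=1$, omit $B$ and all statements about it.
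- For each zone $h$, $C_h$ has $n^C_j$ slots of every kind $(j,h')$ with $h'\ne h$.

Apply Lemma 6 with $K$ larger than the number of connectors on every template path, and give each pair mass $1/n$. A marked road of kind $(j,h)$ has travel time $0$ and accident function $\varepsilon p_j$. Connectors have accident function $0$. They have travel time $1$, except that the first connector of each template path is adjusted to make the path's total time $K+\varepsilon\rho$, where
$$
\rho_A=-N\sum_jn^A_jP_j,\qquad \rho_B=-N\sum_jn^B_jP_j-\eta,\qquad \rho_{C_h}=-(1-q')(N-1)Z-2\eta .
$$
We choose $\eta\in(0,q'Z)$ small and then let $\varepsilon\to0$, keeping everything else fixed.

For small $\varepsilon$, all accident functions are at most $1$ on $[0,M]$, and every connector has travel time at least $1$. By Lemma 6, a non-template path costs at least $K+1$. A plan that uses care costs at least $K+\theta-O(\varepsilon)$. All conditional accident probabilities below are $O(\varepsilon)$, so a template path driven recklessly costs $K+O(\varepsilon)$. It therefore suffices to compare these last plans. Write their expected costs as $K+\varepsilon\cdot\text{score}$.

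**The baseline.** Let everyone take $A$. By Lemma 6, the loads are $d^0_j$. The scores of $A$, $B$, and $C_h$ are, respectively,
$$
Nn\Delta,\qquad \frac{NnU}{1-y}-\eta,\qquad \frac{(N-1)nW}{y}-2\eta .
$$
By (3), the first is strictly smallest when $\eta$ is small. This profile is a baseline.

**The broadcast.** Detect each accident independently with probability $q'$. If any accident is detected, broadcast the zone $S$ of one of the detected accidents. Otherwise, broadcast a uniformly random zone $S$. Non-V2V drivers take $B$, and V2V drivers take $C_S$. A road $e$ of kind $(j,h)$ then has load $u_j+v_j\mathbf 1\{S\ne h\}$.

Draw the next state independently across roads, with the accident probabilities given by these loads. This defines a finite Markov chain. Take a stationary law, which satisfies (E1).

The probability of at least one accident is $O(\varepsilon)$, and that of at least two is $O(\varepsilon^2)$. Hence each message has probability $1/N+O(\varepsilon)$, and (E1) gives $P_e=\varepsilon P_j+O(\varepsilon^2)$. Moreover,
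$$
\Pr(\omega_e=1,\,S=h')=P_e\Bigl(q'\mathbf 1\{h'=h\}+\frac{1-q'}N\Bigr)+O(\varepsilon^2),
$$
so
$$
\Pr(\omega_e=1\mid S)=\varepsilon P_j\bigl(1-q'+Nq'\mathbf 1\{S=h\}\bigr)+O(\varepsilon^2). \tag{4}
$$

**Incentives.** The factor in parentheses in (4) sums to $N$ over the zones. Since $A$ and $B$ use all zones equally, the message leaves their scores unchanged to leading order. Up to $O(\varepsilon)$, the scores are:

| Information | $A$ | $B$ | $C_h$ |
|---|---|---|---|
| No message | $0$ | $-\eta$ | $q'(N-1)Z-2\eta$ |
| Message $S$ | $0$ | $-\eta$ | $q'NZ\,\mathbf 1\{h\ne S\}-2\eta$ |

Because $\eta<q'Z$, path $B$ is strictly best without a message. Path $C_S$ is strictly best after message $S$. This proves (E2) and (E3).

Condition (E4) is trivial on connectors and on classes with $v_j=0$. On the other roads, $P_j>0$, and $V_e>0$ only when $S\ne h$. On that event, (4) and $q'<q$ show that the posterior exceeds $(1-q)P_e$ for small $\varepsilon$. Thus (E4) holds.

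Finally, each class has $N|\Gamma|$ roads and $v_e=(1-1/N)v_j+O(\varepsilon)$. All three properties follow. ∎

### 4.3 Proofs of Main Theorems

The upper bounds in Theorems 1 and 2 reduce to an inequality for one road.

**Lemma 7.** *Let $t\in[0,t_1]$, $\sigma=\sigma(t)$, and $\lambda=\lambda(t)$. Suppose either that $p\in\mathcal P_k$ and $\mu=0$, or that $p\in\mathcal P^0_k$, $t\ge t_2$, and $\mu=\sigma$. Then, for $d\in[0,M]$ and $0\le u\le D\le M$,*
$$
\bigl(p(d)-p(D)\bigr)(\sigma d+\lambda u)+\mu\,p(d)(D-u)\le d\,p(d).
$$

*Proof.* If $d=0$, the first term on the left is nonpositive and the second vanishes. Otherwise, write $D=sd$. We have $0\le\sigma\le1$. For $s\le1$, the definition of $\mathcal P_k$ and the tangent inequality give
$$
p(D)\ge s^kp(d),\qquad (1-s^k)(\sigma+\lambda s)\le1. \tag{5}
$$
The left side of the claim is affine in $u$, so it suffices to check $u=D$ and $u=0$.

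For $u=D$, it is nonpositive if $s\ge1$, and at most $d\,p(d)$ by (5) if $s\le1$.

For $u=0$ and $\mu=0$, it is at most $\sigma d\,p(d)$.

For $u=0$ and $\mu=\sigma$, it equals $\sigma d\,[(1+s)p(d)-p(D)]$. If $s\ge1$, then $p(D)\ge sp(d)$, which gives the claim. If $s\le1$, the expression is at most
$$
\sigma(1+s-s^k)\,d\,p(d)\le\sigma(1+b_{k-1})\,d\,p(d)\le d\,p(d),
$$
where the last step uses $t\ge t_2$. ∎

Let $q=1$. Apply Lemma 7 with $d=d^0_e$, $u=u_e$, and $D=u_e+V_e$. Taking expectations and summing over roads gives $\sigma\Delta+\lambda U+\mu W\le H^0$ by (E1). Proposition 4 then yields
$$
g\le\frac1{\sigma+(1-y)\lambda+y\mu}. \tag{6}
$$

For sharpness, we form patterns from the blocks in Table 2. Every block has baseline load $1$ and a weight $w\ge0$. Blocks of weight zero are omitted. Blocks I–III belong to $\mathcal P_k^0$ after scaling, and block IV belongs to $\mathcal P_k$.

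**Table 2.** Contributions of each block for $q=1$. The last two rows give limits as $L\to\infty$.

| Block | $p(d)$ | $(u,v)$ | $H^0$ | $\Delta$ | $U$ | $W$ |
|---|---|---|---|---|---|---|
| I$(t)$ | $wd^k$ | $(t,0)$ | $w$ | $w(1-t^k)$ | $wt(1-t^k)$ | $0$ |
| II$(s)$ | $wd^k$ | $(0,s)$ | $w$ | $w(1-s^k)$ | $0$ | $ws$ |
| III | $wd/L$ | $(0,L)$ | $0$ | $-w$ | $0$ | $w$ |
| IV | $w/L$ | $(0,L)$ | $0$ | $0$ | $0$ | $w$ |

To show that a bound $G$ is sharp, it suffices to find blocks, with $u=0$ if $y=1$, whose totals satisfy
$$
H^0=1,\qquad \Delta=G,\qquad U\ge(1-y)G,\qquad W\ge yG. \tag{7}
$$
Indeed, adding a small block III lowers $\Delta$, raises $W$, and leaves $U$ unchanged. The strict inequalities of Proposition 5 then hold for large finite $L$. The proposition gives networks with gains arbitrarily close to $G$.

*Proof of Theorem 1.* Put $s_y=(1-y)/(1+y)$, and let $t$ be the point of $[t_2,t_1]$ nearest to $s_y$. With $\mu=\sigma$, inequality (6) gives
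$$
g\le G:=\frac{1}{(1+y)\sigma+(1-y)\lambda}.
$$
We have $\sigma(t_1)=0$, $\lambda(t_1)=1/b_k$, and $\sigma+\lambda t=1/(1-t^k)$. These identities show that $G=G_k(y)$ in all three ranges. The stated special values follow by substitution. It remains to satisfy (7).

First suppose $y\le y_2$, so that $t=\min\{t_1,s_y\}$. The first two formulas for $G_k$ give
$$
t(1-t^k)=(1-y)G,\qquad 1-t^k\ge(1+y)G .
$$
Take block I$(t)$ with weight $1$ and block III with weight $1-t^k-G\ge yG$. These satisfy (7).

Now suppose $y>y_2$. Then $k>1$ and $t=t_2>s_y$. Let $s=k^{-1/(k-1)}$, so that $s-s^k=b_{k-1}$. Take blocks I$(t)$, II$(s)$, and III with weights
$$
w_1=\frac{(1-y)G}{t(1-t^k)},\qquad w_2=1-w_1,\qquad w_3=yG-w_2s .
$$
Then $H^0=1$, $U=(1-y)G$, and $W=yG$. Since $(1-t^k)(\sigma+\lambda t)=1$ and $\sigma(1+s-s^k)=1$, Table 2 gives $\sigma\Delta+\lambda U+\sigma W=1$. As $\sigma>0$, the definition of $G$ implies $\Delta=G$.

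We must check that the weights are nonnegative. Because $t>s_y$,
$$
\frac1G\ge(1-y)\Bigl(\frac\sigma t+\lambda\Bigr)=\frac{1-y}{t(1-t^k)},
$$
so $w_1\in[0,1]$. Expanding the identity $\Delta=U+W$ gives
$$
2w_3=w_1(1-t)(1-t^k)+w_2(1-s-s^k).
$$
Here $s+s^k=s(1+1/k)\le1$, because $\ln(1+1/k)\le1/k\le(\ln k)/(k-1)$. Hence $w_3\ge0$.

If $y=1$, then $t=0$ in the first case and $w_1=0$ in the second. Thus all loads $u$ vanish, as required. ∎

*Proof of Theorem 2.* Take $t=\min\{1-y,t_1\}$ and $\mu=0$. Inequality (6) gives $g\le G:=\overline G_k(y)$. Only the first inequality of Proposition 4 is used, so (E3) is not needed.

In both ranges, $t(1-t^k)=(1-y)G$ and $G\le1-t^k$. Take block I$(t)$ with weight $1$, block III with weight $1-t^k-G$, and block IV with weight $1$. Then $H^0=1$, $\Delta=G$, $U=(1-y)G$, and $W\ge1\ge yG$. This is (7). ∎

*Proof of Theorem 3.* We may assume $g>0$. We write the proof for $y<1$. For $y=1$, set $\xi_1=0$ and omit the terms and the road class that belong to non-V2V drivers. This does not change $\Lambda$.

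A road with $P^0_e=0$ contributes zero to $\Delta$ and a nonpositive amount to $U$ and $W$. Discarding these roads preserves the inequalities of Proposition 4. On the other roads, measure $u_e$ and $v_e$ in units of $d^0_e$, and put $s_e=u_e+v_e=P_e/P^0_e$. Let $\langle\cdot\rangle$ denote the average with weights $d^0_eP^0_e/H^0$. Define $\xi_1,\xi_2$ by
$$
\langle u\rangle=(\xi_1+1-y)g,\qquad \langle v\rangle=(\xi_2+y)g .
$$
Since $g=1-\langle s\rangle$, we have $g=1/(2+\xi_1+\xi_2)$. Proposition 4 becomes
$$
\langle su\rangle\le\xi_1g,\qquad (1-q)\langle sv\rangle\le\xi_2g .
$$
These inequalities give $\xi_1,\xi_2\ge0$, hence $\langle u\rangle,\langle v\rangle>0$, and hence $\xi_1,\xi_2>0$. By Cauchy–Schwarz, with the convention $0/0=0$,
$$
\frac{\langle u\rangle^2}{\langle su\rangle}+\frac{\langle v\rangle^2}{\langle sv\rangle}\le\langle u/s\rangle+\langle v/s\rangle\le1 .
$$
Therefore
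$$
\frac{g(\xi_1+1-y)^2}{\xi_1}+\frac{(1-q)\,g(\xi_2+y)^2}{\xi_2}\le1. \tag{8}
$$
After substituting $1/g=2+\xi_1+\xi_2$ and expanding, (8) is equivalent to (1). This proves the upper bound.

Conversely, take $\xi_1,\xi_2$ satisfying (1), and increase $\xi_2$ slightly to make the inequality strict. Put $g=1/(2+\xi_1+\xi_2)$. Choose $w_1,w_2$ with sum $1$ that strictly exceed the respective terms of (8). Use two classes with baseline load $1$ and
$$
p_1(d)=w_1d,\qquad (u_1,v_1)=\bigl((\xi_1+1-y)g/w_1,\;0\bigr),
$$
$$
p_2(d)=w_2d,\qquad (u_2,v_2)=\bigl(0,\;(\xi_2+y)g/w_2\bigr).
$$
Substitution in (2) gives $H^0=1$, $\Delta=g$, $U>(1-y)g$, and $W>yg$. Proposition 5 proves sharpness.

At $y=1$, inequality (1) reduces to $(1+\xi_2)^2\ge1/q$, so $\Lambda=q^{-1/2}-1$. In general, (1) implies $\xi_1(\xi_2+2y)\ge(1-y)^2/q$, so $\Lambda\ge2(1-y)q^{-1/2}-2y$. Any fixed $\xi_1=\xi_2>q^{-1/2}$ satisfies (1) for small $y$. Thus $\Lambda\to2q^{-1/2}$ as $y\to0$, which gives the stated limit. ∎

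## 5. Discussion

**One road.** Consider a single road with a proportional accident function, $q=1$, and $g>0$. Proposition 4 gives $u\ge(1-y)d^0$ and $v\ge ygd^0$. Since $u+v=(1-g)d^0$, we obtain $g\le y/(1+y)$. Networks therefore allow strictly larger gains at every $y\in(0,1)$.

At $y=1$, one road attains the limit. Take unit mass and $p(d)=\theta d$, so that $P^0=\theta$. Warn of every accident, and add false alarms until warnings have probability $1/2$. If drivers are careful exactly when warned, then $P=\theta/2$. A warning produces the posterior $\theta$, so this behavior is optimal. The policy uses the indifference device of Kamenica and Gentzkow (2011).

**Weights.** If the baseline loads of accident-prone roads differ by at most a factor $\kappa$, Theorem 1 gives
$$
\sum_eP_e\ge\frac{1-G_k(y)}{\kappa}\sum_eP^0_e .
$$
No bound independent of $\kappa$ is possible. For $q=1$, take one class with $p(d)=d$ and $(d^0,u,v)=(1,0,0)$, and another with $p(d)=2d/\kappa^2$ and $(d^0,u,v)=(\kappa,0,2\kappa)$. Then $\Delta=-1$, $U=0$, and $W=4$, so Proposition 5 applies. The unweighted sum falls from $1+2/\kappa$ to $4/\kappa$, although the risk on the busy roads doubles.

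**Unequal adoption, congestion, and learning.** The bound $G_k(1)$ needs fewer assumptions than the rest of the curve. Non-V2V drivers can be regarded as V2V drivers who receive no message. Hence this bound holds however adoption is distributed across types.

It also survives congestion. Suppose each road adds a nondecreasing cost $\ell_e$ of its total flow, the same for all types in our normalization. Let $f^0_e$ and $F_e$ be the total flows before and after V2V. At $y=1$, the proof of Proposition 4 gives
$$
W\ge\Delta+\mathbb E\sum_e\bigl(\ell_e(F_e)-\ell_e(f^0_e)\bigr)(F_e-f^0_e)\ge\Delta,
$$
and the rest of the upper bound is unchanged.

Stationarity can be dropped as well. Under the dynamics described after (E4), sample one of the first $T$ periods uniformly. Then (E1) holds up to $1/T$. If each type's expected average regret against fixed plans vanishes, every weak limit point of the sampled laws satisfies (E1) and (E3) with $y=1$. The bound therefore applies to long-run averages with learning drivers.

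**Background risk.** Theorem 2 allows gains near $1$ because V2V drivers can move in large numbers onto roads whose risk does not depend on them. For affine accident functions, the factor of one half returns if those roads are weighted by their new traffic. Let $\bar d_e=u_e+v_e$ and $w_e=\max\{d^0_e,\bar d_e\}$. On each road,
$$
w_e(2P_e-P^0_e)\ge P^0_e\bar d_e-(P^0_e-P_e)d^0_e .
$$
Indeed, the difference between the two sides is $p_e(0)(d^0_e-\bar d_e)$ if $\bar d_e\le d^0_e$, and $(P_e-P^0_e)(2\bar d_e-d^0_e)$ otherwise. The right sides have a nonnegative sum by Proposition 4 with $y=q=1$. Hence $\sum_ew_eP_e\ge\frac12\sum_ew_eP^0_e$.

## 6. Conclusion

For a network version of the corrected V2V model, we determined the supremum of the traffic-weighted safety gain at every adoption level. With proportional accident functions, no signaling policy gains more than one half. In each class studied, a memoryless public broadcast approaches the limit that applies to all policies.

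Like the model they build on, these results count the accidents generated by reckless driving. They do not count the harm that a warned driver avoids, and they exclude accident rates that depend directly on earlier accidents. The extremal networks are also large and have many origin–destination pairs. The exact limits for restricted topologies, and for partial adoption with congestion, remain open.
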